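# Constrained Clustering in One Pass: Optimal Ratio with Memory Linear in $k$

Claude

*Autonomous unpublished manuscript*

## Abstract

A streaming clustering algorithm should return good centers while storing little more than the centers themselves. We study metric $k$-median and $k$-means under an arbitrary constraint on the cluster sizes. We give a one-pass algorithm, Cluster-Sieve, that returns $k$ centers with approximation ratio $2+\epsilon$ for $k$-median and $4+\epsilon$ for $k$-means. Its memory is $O_\epsilon(k)$, whatever the length $n$ of the stream and the spread of the distances. Both ratios are optimal for sublinear memory. To our knowledge, they previously required $k^2\,\mathrm{polylog}(n)$ memory with constraints and $k\,\mathrm{polylog}(n)$ memory without. As in those results, the computation after the stream takes time exponential in $k$.

The main tool is a sketch of size $O_\epsilon(k)$ that estimates the optimal transport cost from the stream to $k$ given points, for all loads of these points at once. We also apply it to hard capacities, fair clustering and clustering with outliers.

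## 1 Introduction

Clustering is a standard way to summarize data, and applications often restrict the clusters. A server has a capacity, anonymization requires a minimum group size, and a balanced partition prescribes the sizes exactly.

Formally, let $V$ be a multiset of $n$ points in a finite metric space $(X,d)$. Let $z=1$ for $k$-median and $z=2$ for $k$-means. A **size constraint** is a nonempty set $\mathcal N\subseteq\mathbb Z_{\ge0}^k$ of vectors with sum $n$. We want centers $c_1,\dots,c_k$, not necessarily distinct, that minimize

$$\mathrm{cost}(c_1,\dots,c_k)=\min_{(|P_1|,\dots,|P_k|)\in\mathcal N}\ \sum_{j=1}^k\sum_{x\in P_j}d(x,c_j)^z, \tag{1}$$

where the minimum is over partitions of $V$. Let $\mathrm{OPT}$ be the optimum over centers in $X$. Let $\Phi\le\mathrm{OPT}$ be the optimum without the constraint, and let $O$ be a set of centers attaining $\Phi$.

The points of $V$ arrive in an arbitrary order that is fixed in advance. An algorithm may evaluate distances between the points it holds, and it outputs points that it holds. Its memory is the number of points and numbers that it keeps between arrivals.

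At least $k$ points must be stored. Without constraints, published algorithms for general metrics store $k\log n$ points or more. With constraints the gap is larger, because a point need not go to its nearest center, and the known summaries have size at least quadratic in $k$. This paper answers the following question: can one pass achieve the best possible ratio for (1) with memory linear in $k$?

Kazemi et al. (2019) answered the analogous question for submodular maximization. Their Sieve-Streaming++ algorithm rests on two observations. The solution in hand gives a running lower bound $\mathrm{LB}$ on the optimum, which retires the small thresholds. Also, a threshold $\tau$ holds at most $\mathrm{LB}/\tau$ elements, so logarithmically many scales add up to a geometric series.

We build sieves for clustering with the corresponding properties. At threshold $\tau$ they hold $O(k+\Phi/\tau)$ points, and their own state tells them when a threshold is too small. One of them moves the stream onto $O(k)$ locations, along paths whose total cost is $O(\Phi)$.

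Clustering these locations would lose a constant factor. We recover the loss by sampling the moves. The change in any function of the data telescopes along the paths, so a small sample estimates it. We apply this to the dual of the transport problem inside (1). The dual functions have pseudo-dimension $O(k)$, with no logarithmic factor, and this keeps the sample linear in $k$.

## 2 Related Work

Guha et al. (2000) gave a constant-factor streaming algorithm for metric $k$-median with memory $n^{\epsilon}$. Charikar et al. (2003) reduced the memory to $O(k\log^2n)$. They ran the online facility location algorithm of Meyerson (2001) in phases with a growing threshold, a structure that we also use. Braverman et al. (2011) obtained $O(k\log n)$ memory. Braverman et al. (2021) obtained ratio $17.66+\epsilon$ for $k$-median with $O(\epsilon^{-3}k\log n)$ memory, and showed that small summaries cannot beat the factor $2$. Fotakis (2011) gave a one-pass facility location algorithm in which new facilities replace old ones within a replacement radius. Our merging rule is modeled on his.

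A second line of work maintains coresets by merge-and-reduce (Har-Peled and Mazumdar, 2004; Feldman and Langberg, 2011). An exhaustive search over the points of a coreset gives ratio $2^z+\epsilon$. In general metrics, however, coresets need $\Omega(k\log n)$ points even offline (Cohen-Addad et al., 2022). For unconstrained Euclidean inputs of bounded precision, Cohen-Addad et al. (2023, 2025) reduced and then removed the dependence of the number of words on $n$. Their bounds retain factors polylogarithmic in $k$.

Coresets for capacitated and fair clustering were built by Cohen-Addad and Li (2019), Bandyapadhyay et al. (2021), Braverman et al. (2022) and Huang et al. (2025). Their sizes are at least quadratic in $k$. Goyal et al. (2020) gave parameterized algorithms for constrained metric clustering, with streaming versions that make several passes. Table 1 compares the one-pass results.

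**Table 1.** One-pass clustering in general metrics, for constant $\epsilon$. The first two rows concern $k$-median and run in polynomial time. The others end with an exhaustive search.

| Algorithm | Size constraints | Ratio | Memory |
|---|---|---|---|
| Charikar et al. (2003) | no | $O(1)$ | $O(k\log^2 n)$ |
| Braverman et al. (2021) | no | $17.66+\epsilon$ | $O(k\log n)$ |
| Coresets | no | $2^z+\epsilon$ | $k\,\mathrm{polylog}(n)$ |
| Constrained coresets | yes | $2^z+\epsilon$ | $k^2\,\mathrm{polylog}(n)$ |
| Cluster-Sieve | yes | $2^z+\epsilon$ | $O(k)$ |

**Contributions**

- We give a one-pass sketch of size $O_\epsilon(k)$ that estimates transport costs to $k$ points within a factor $1\pm\epsilon$ (Theorem 2).
- We achieve ratio $2^z+\epsilon$ for every size constraint with $O_\epsilon(k)$ memory (Theorem 3). The ratio and the dependence on $k$ are optimal (Section 4.2).
- We derive algorithms for hard capacities, fairness constraints and outliers (Section 5).

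## 3 Streaming Transport Costs

Let $C\subseteq X$ have at most $k$ points, and let $\nu\in\mathbb R_{\ge0}^C$ have sum $n$. Let $W(\nu)$ be the minimum cost of sending one unit from each $x\in V$ so that each $c\in C$ receives $\nu_c$, at unit cost $d(x,c)^z$. Clearly $W(\nu)\ge\Phi$. For integral $\nu$ some optimal transport is integral, so (1) is a minimum of such values. In this section we estimate $W$.

### 3.1 The Merge-Sieve Algorithm

The algorithm partitions the points seen so far into **groups**. A group has a location, which is a stream point, and a weight $w$, which is its number of points. A **move** takes a whole group to the location of another group and merges the two. Groups never split.

Let $\ell(x)$ be the total distance that $x$ has traveled so far, and let $\Gamma=\sum_x\ell(x)^z$. The **charge** $q$ of a move is the increase in $\Gamma$ that it causes. For a move of length $h$,

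$$q=wh\quad(z=1),\qquad q=2\lambda h+wh^2\quad(z=2),$$

where $\lambda$ is the sum of $\ell(x)$ over the group. We therefore know $\Gamma$ exactly if we store $w$ and $\lambda$ for each group.

The quantity $\Gamma/\beta^2$, for a large absolute constant $\beta$, serves as our running lower bound on $\Phi$. We retire a threshold $\tau$ when it would fall below $\Gamma/(\beta k)$ or hold more than $\beta k$ groups. We name a group by its location. Each stored group $y\in S$ has a radius $r_y$ and a counter $\eta_y$.

> **Algorithm 1: Merge-Sieve**
>
> 1. Read the stream, merging identical points, until $k+1$ distinct locations have appeared. Put these groups in a queue $Q$, and let $d_0$ be their minimum distance.
> 2. Set $\mathrm{LB}_0\gets(d_0/2)^z$, $\tau\gets\mathrm{LB}_0/k$ and $S\gets\varnothing$.
> 3. While $Q$ is nonempty or the stream has not ended:
>    - If $Q$ is empty, add the next stream point to it as a group of weight one.
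>    - Simulate Insert on the first group of $Q$.
>    - If the result has $|S|\le\beta k$ and $\Gamma\le\beta k\tau$, commit it and remove that group from $Q$.
>    - Otherwise discard the simulation, put the groups of $S$ in $Q$, and set $S\gets\varnothing$ and $\tau\gets\beta\tau$.

> **Algorithm 2: Insert** (a group $x$ of weight $w$)
>
> 1. Let $y\in S$ minimize $d(x,y)+r_y$. The minimum is $\infty$ if $S$ is empty.
> 2. Set $s\gets\min\{(\tau/w)^{1/z},\ d(x,y)+r_y\}$ and $p\gets ws^z/\tau$.
> 3. With probability $p$, **open** $x$. Set $r_x\gets s/4$ and $\eta_x\gets0$. Move to $x$ every $u\in S$ with $d(u,x)+r_x\le r_u$, and add $x$ to $S$.
> 4. Otherwise move $x$ to $y$. If $d(x,y)\le r_y/2$, add $wr_y^z/\tau$ to $\eta_y$. If now $\eta_y\ge3$, halve $r_y$ and reset $\eta_y$ to $0$.

**Theorem 1.** *(i) Merge-Sieve holds at most $\beta k+1$ groups. (ii) With probability at least $0.99$, it ends with $\Gamma\le\beta^2\Phi$.*

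*Proof.* **Memory complexity.** A new group enters the loop only when $Q$ is empty and $|S|\le\beta k$. No other step of the loop increases the number of groups.

**Movement cost.** If the stream has at most $k$ distinct locations, then $\Gamma=0$. Otherwise two of the first $k+1$ locations share a nearest center in $O$, so $\mathrm{LB}_0\le\Phi$. We need the following lemma, which is proved in Appendix A.

**Lemma 1.** *Fix $\tau>0$ and a sequence of groups $(x,w)$, and let $\Phi'=\sum w\,d(x,O)^z$. Apply Insert to the whole sequence, starting from $S=\varnothing$. Let $\Gamma'$ be the sum, over the input groups, of the weight times the $z$-th power of the distance traveled in this run. For an absolute constant $C_0\ge 1$,*

$$\mathbb E\big[\max|S|\big]\le C_0(k+\Phi'/\tau),\qquad \mathbb E[\Gamma']\le C_0(k\tau+\Phi').$$

Let $\tau$ be the first value in the sequence $\beta^i\mathrm{LB}_0/k$ that is at least $\Phi/k$. Then $\tau\le\beta\Phi/k$. If the algorithm never goes past $\tau$, it ends with $\Gamma\le\beta k\tau\le\beta^2\Phi$.

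Suppose that it reaches $\tau$, and condition on the run so far. The current cost $\Gamma_0$ is at most $\beta k\cdot\tau/\beta=k\tau$. The remaining input is $Q$ followed by the rest of the stream, so $\Phi'\le2(\Phi+\Gamma_0)\le4k\tau$.

Compare the algorithm with the uninterrupted run of Lemma 1 on this input. In that run $\Gamma\le2\Gamma_0+2\Gamma'$. For $\beta\ge4$, the threshold is therefore retired only if $\max|S|>\beta k$ or $\Gamma'>\beta k\tau/4$. By Markov's inequality this has probability at most $25C_0/\beta$, and we take $\beta\ge2500C_0$. The same bound applies to every later threshold, so the algorithm terminates almost surely. ∎

### 3.2 The Move-Sampling Algorithm

Let $\pi(x)$ be the final location of $x$, and let $L(x)$ be the final value of $\ell(x)$. For any function $h$, the difference $h(x)-h(\pi(x))$ is a sum of differences over the moves of $x$. When $h$ is $1$-Lipschitz and $z=1$, each move contributes at most its charge. This suggests sampling the moves in proportion to their charges.

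Squared distances are not Lipschitz, so we first modify them. Fix $\epsilon\le1/2$. For $z=1$, put $\kappa_y(u,c)=d(u,c)$. For $z=2$, write $D=d(y,c)$ and put

$$\kappa_y(u,c)=D^2+2\min\{D,\ d(u,y)/\epsilon\}\,\big(d(u,c)-D\big)+\big(d(u,c)-D\big)^2 .$$

For $\psi\in\mathbb R^C$, define

$$h_{y,\psi}(u)=\min_{c\in C}\big(\kappa_y(u,c)-\psi_c\big).$$

Let $B=1$ for $z=1$ and $B=5/\epsilon^3$ for $z=2$. Consider a move $e$ from $a$ to $b$, with weight $w$ and charge $q>0$, whose points end at $y$. Define $f_\psi(e)$ to be

$$w\big(h_{y,\psi}(a)-h_{y,\psi}(b)\big)/q,\quad\text{clipped to }[-B,B].$$

> **Algorithm 3: Move-Sampling**
>
> 1. Run Merge-Sieve and keep $m$ slots.
> 2. After each committed move with charge $q>0$, overwrite each slot independently with probability $q/\Gamma$. The slot records $(a,b,w,q)$ and a pointer to the group that contains the moved points. Update the pointers when groups merge.
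> 3. Let $e_1,\dots,e_m$ be the final slots. Given $C$ and $\nu$, return
> $$\widehat W(\nu)=\sup_{\psi\in\mathbb R^C}\Big[\langle\nu,\psi\rangle+\sum_{y}w_y\,h_{y,\psi}(y)+\frac{\Gamma}{m}\sum_{i=1}^m f_\psi(e_i)\Big],$$
> where $y$ ranges over the final groups. The last term is omitted if $\Gamma=0$.

The bracket is piecewise linear in $\psi$, so $\widehat W$ can be computed by finitely many linear programs.

**Theorem 2.** *Let $\epsilon,\delta\in(0,1/2)$. Move-Sampling, run with a small constant multiple of $\epsilon$ and a suitable $m$, has the following properties.*

*(i) Its memory is $O\big(\epsilon^{4-6z}(k+\log(1/\delta))\big)$.*

*(ii) Condition on any run of Merge-Sieve with $\Gamma\le\beta^2\Phi$. For each fixed $C$ with $|C|\le k$, with probability at least $1-\delta$, we have $|\widehat W(\nu)-W(\nu)|\le\epsilon W(\nu)$ for all $\nu$ simultaneously.*

*Proof.* We bound three errors. The first two are zero for $z=1$.

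**Error of the modified cost.** Let $z=2$ and $\rho=d(u,y)$, so that $|d(u,c)-D|\le\rho$. Then

$$|\kappa_y(u,c)-d(u,c)^2|\le2(D-\rho/\epsilon)^+\rho\le\epsilon D^2/2 .$$

The left side is zero unless $\rho<\epsilon D$, in which case $d(u,c)\ge D/2$. So it is always at most $2\epsilon\,d(u,c)^2$. Let $W_\kappa(\nu)$ be the transport cost with unit costs $\kappa_{\pi(x)}(x,c)$. Then $|W_\kappa(\nu)-W(\nu)|\le2\epsilon W(\nu)$.

By linear programming duality,

$$W_\kappa(\nu)=\max_\psi\Big[\langle\nu,\psi\rangle+\sum_{x\in V}h_{\pi(x),\psi}(x)\Big].$$

All points of a move end at the same location $y$. Telescoping along each path gives

$$\sum_{x\in V}h_{\pi(x),\psi}(x)=\sum_y w_y\,h_{y,\psi}(y)+\sum_{\text{moves}}w\big(h_{y,\psi}(a)-h_{y,\psi}(b)\big). \tag{2}$$

Moves of charge zero have $a=b$ and contribute nothing.

**Error of clipping.** For $z=1$, the function $h_{y,\psi}$ is $1$-Lipschitz, so nothing is clipped.

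Let $z=2$, and let $x$ take part in a move from $a$ to $b$. Both $a$ and $b$ are within $L(x)$ of $y$. At these two points, the factor $\min\{D,d(u,y)/\epsilon\}$ is at most $L(x)/\epsilon$, and its two values differ by at most $d(a,b)/\epsilon$. The factor $d(u,c)-D$ has absolute value at most $L(x)$, and its two values differ by at most $d(a,b)$. These bounds hold for every $c$, so

$$|h_{y,\psi}(a)-h_{y,\psi}(b)|\le(4/\epsilon+2)L(x)\,d(a,b)\le5L(x)\,d(a,b)/\epsilon. \tag{3}$$

Let $\ell$ be the distance that $x$ has traveled once this move is complete. Its share of the charge is

$$q_x=\ell^2-(\ell-d(a,b))^2\ge\ell\,d(a,b).$$

If $\ell\ge\epsilon^2L(x)$, then (3) is at most $Bq_x$. The other moves of $x$ form an initial part of its path of length at most $\epsilon^2L(x)$. Over these moves, (3) sums to at most $5\epsilon L(x)^2$.

The positive part is subadditive. Hence replacing the last sum in (2) by $\sum_e q f_\psi(e)$ changes it by at most

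$$\sum_{\text{moves}}\ \sum_{x\text{ in the move}}\big(|h_{y,\psi}(a)-h_{y,\psi}(b)|-Bq_x\big)^+\le5\epsilon\Gamma .$$

**Error of sampling.** Given the run of Merge-Sieve, the slots are independent, and each holds a given move with probability $q/\Gamma$.

The pseudo-dimension of a function class is the largest $t$ for which some inputs $e_1,\dots,e_t$ and thresholds $\theta_1,\dots,\theta_t$ allow all $2^t$ patterns of the conditions $f(e_i)>\theta_i$. We use the following standard bound, which combines Haussler's packing theorem, chaining and McDiarmid's inequality (Haussler, 1995; Boucheron et al., 2013). Suppose that a class of $[-B,B]$-valued functions has pseudo-dimension at most $v$. Then, with probability at least $1-\delta$, every average over $m$ independent samples is within $O\big(B\sqrt{(v+\log(1/\delta))/m}\big)$ of its expectation.

**Lemma 2.** *The class $\{f_\psi:\psi\in\mathbb R^C\}$ has pseudo-dimension less than $12k$.*

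*Proof of Lemma 2.* Take $t=12k$ moves with thresholds. Each $\psi$ assigns each of the $2t$ endpoints $u$ to a center $\sigma(u)$ that attains $h_{y,\psi}(u)$. Break ties by a fixed order on $C$.

We claim that $\sigma$ is determined by the number of endpoints at each center. Let $\psi'$ give the assignment $\sigma'$, and suppose that $\sigma(u)=c\ne c'=\sigma'(u)$. Then

$$\kappa_y(u,c)-\psi_c\le\kappa_y(u,c')-\psi_{c'},\qquad \kappa_y(u,c')-\psi'_{c'}\le\kappa_y(u,c)-\psi'_c .$$

The tie-breaking rule makes at least one inequality strict. Adding them gives $(\psi'-\psi)_c<(\psi'-\psi)_{c'}$. Thus $\sigma\ne\sigma'$ implies

$$\sum_u(\psi'-\psi)_{\sigma(u)}<\sum_u(\psi'-\psi)_{\sigma'(u)},$$

which is impossible if the counts agree. So there are at most $\binom{2t+k}{k}\le(3et/k)^k$ assignments.

For a fixed assignment, each condition $f_\psi(e_i)>\theta_i$ is either constant or an affine inequality in $\psi$. At most $\sum_{j\le k}\binom tj\le(et/k)^k$ patterns arise from $t$ such conditions. The total number of patterns is at most $(432e^2)^k<2^{12k}$. ∎

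By Lemma 2, we can take $m=O\big(B^2\epsilon^{-2}(k+\log(1/\delta))\big)$ so that, with probability at least $1-\delta$, the sampled term is within $\epsilon\Gamma$ of $\sum_e qf_\psi(e)$ for all $\psi$. On that event, every $\nu$ satisfies

$$|\widehat W(\nu)-W(\nu)|\le2\epsilon W(\nu)+6\epsilon\Gamma\le(2+6\beta^2)\,\epsilon\,W(\nu).$$

Rescaling $\epsilon$ proves (ii).

**Memory complexity.** The memory is $O(k+m)$, and $B^2\epsilon^{-2}=O(\epsilon^{4-6z})$. ∎

**Remark.** Correcting a crude summary with sampled differences is an idea of Feldman and Langberg (2011). They sample a point according to its distance from its final representative. In a stream, that distance is unknown when the point must be dropped, whereas the charge of a move is known at once. The count of assignments in Lemma 2 is the familiar count of cells in a tropical hyperplane arrangement (Develin and Sturmfels, 2004).

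## 4 Streaming Constrained Clustering

### 4.1 The Cluster-Sieve Algorithm

Theorem 2 lets us compare $2^{O_\epsilon(k)}$ sets of centers in $O_\epsilon(k)$ memory. It therefore suffices to keep $N=O_\epsilon(k)$ candidates that contain a good solution. A second sieve does this, with $N=\lceil C_1k/\epsilon^{z+1}\rceil$ for a large constant $C_1$. Its scale $R$ corresponds to the threshold $R^z$.

> **Algorithm 4: Cluster-Sieve**
>
> 1. Run Move-Sampling with $\delta=0.01\,(eN/k)^{-k}$, using independent randomness. Set $F\gets\varnothing$ and $R\gets0$.
> 2. For each arriving point $x$:
>    - Draw $U_x$ uniformly from $(0,1)$. Let the **height** $b_x$ be $U_x^{1/z}$ rounded up to a power of two.
>    - Add $x$ to $F$ and **prune**. To prune, scan $F$ by increasing height, with older points first among ties, and keep a point $u$ only if no point kept so far is within distance $Rb_u$ of it.
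>    - While $|F|>N$, set $R\gets\max\{2R,(\mathrm{LB}_0/N)^{1/z}\}$ and prune.
> 3. Each tuple in $F^k$ and each vector in $\mathcal N$ define loads $\nu$ on at most $k$ points of $F$. Return a tuple that attains the smallest $\widehat W(\nu)$.

**Theorem 3.** *Let $\epsilon\in(0,1/2)$ and let $\mathcal N$ be any size constraint. Cluster-Sieve, run with a small constant multiple of $\epsilon$, makes one pass and has the following properties.*

*(i) With probability at least $0.9$, its centers cost at most $(2^z+\epsilon)\,\mathrm{OPT}$.*

*(ii) Its memory is always $O(k\epsilon^{-2}\log(1/\epsilon))$ for $k$-median and $O(k\epsilon^{-8}\log(1/\epsilon))$ for $k$-means.*

*(iii) It needs neither $n$ nor $\mathcal N$ until the stream has ended.*

*Proof.* Part (iii) is immediate. Let $\bar R$ be the final scale.

**The final scale.** If $\Phi=0$, there are at most $k$ distinct locations and $\bar R=0$. Assume that $\Phi>0$.

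After pruning at scale $R$, any two points $u,v\in F$ satisfy $d(u,v)>R\max\{b_u,b_v\}$. So the points of $F$ with $d(u,O)\le Rb_u/2$ have distinct nearest centers in $O$. Hence $|F|\le k+Z_R$, where $Z_R$ is the number of stream points with $b_x<2d(x,O)/R$. Since $b_x^z\ge U_x$, we have $\mathbb E[Z_R]\le2^z\Phi/R^z$.

The first positive scale has $R^z\le\Phi/N$. Apply Markov's inequality at the first scale of the doubling sequence with $R^z\ge100\cdot2^z\Phi/(N-k)$. With probability at least $0.99$, the algorithm never goes past this scale, and so

$$\bar R^z\le100\cdot4^z\,\Phi/(N-k). \tag{4}$$

**Distance to the candidates.** Follow a point $x$ to the kept point that caused its removal, and repeat until the final set $F$ is reached. Heights never increase along this chain. A step from height $b$ at scale $R$ has length at most $Rb$.

A point that has survived a pruning at scale $R$ can later be removed at that scale only by a point of smaller height. Indeed, the older points of the same height are too far away, and the newer ones are scanned after it. So each pair $(R,b)$ accounts for at most two steps. Summing two geometric series gives

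$$d(x,F)\le8\bar Rb_x\le16\bar R\,U_x^{1/z}. \tag{5}$$

**Approximation guarantee.** Fix an optimal solution of (1). Consider a nonempty cluster $P_j$ with center $c_j$, size $n_j$ and cost $A_j$. By Markov's inequality, at least $\epsilon n_j/2$ of its points satisfy $d(x,c_j)^z\le(1+\epsilon)A_j/n_j$. Let $U_j$ be the smallest $U_x$ among these points. Then $\mathbb E[n_jU_j]\le2/\epsilon$, so with probability at least $0.99$,

$$\sum_jn_jU_j\le200k/\epsilon. \tag{6}$$

By (5), some $\hat c_j\in F$ satisfies

$$d(c_j,\hat c_j)\le\big((1+\epsilon)A_j/n_j\big)^{1/z}+16\bar R\,U_j^{1/z}.$$

Keep the optimal partition and replace each $c_j$ by $\hat c_j$. The constraint still holds. Minkowski's inequality gives

$$\mathrm{cost}(\hat c_1,\dots,\hat c_k)^{1/z}\le(2+\epsilon)\,\mathrm{OPT}^{1/z}+16\bar R\Big(\sum_jn_jU_j\Big)^{1/z}.$$

By (4), (6) and the choice of $N$, the last term is at most $\epsilon\,\mathrm{OPT}^{1/z}$.

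The set $F$ is independent of Move-Sampling, and it has at most $(eN/k)^k$ subsets of size at most $k$. By Theorems 1 and 2 and a union bound, all estimates in Step 3 are accurate with probability at least $0.98$. So, with probability at least $0.96$, the output costs at most

$$\frac{1+\epsilon}{1-\epsilon}\,(2+2\epsilon)^z\,\mathrm{OPT}.$$

Rescaling $\epsilon$ proves (i).

**Memory complexity.** We have $\log(1/\delta)=O(k\log(1/\epsilon))$. Theorem 2 gives the stated bounds, and they also cover the $O(N)$ memory used by $F$. ∎

### 4.2 Optimality

Any finite ratio requires $k$ stored points in general, since an unconstrained stream with $k$ distinct locations has optimum zero. The barrier of $2$ for $k$-median is due to Braverman et al. (2021). For completeness, we give a short argument that covers both objectives and every constraint.

**Theorem 4.** *Let $\epsilon\in(0,1)$, let $n\ge64k/\epsilon$, and let $\mathcal N$ be any size constraint. A one-pass algorithm that achieves ratio $2^z-\epsilon$ with probability at least $1/2$ must store $\Omega(\epsilon n)$ points.*

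*Proof.* Let $t=\lfloor\epsilon n/32\rfloor$, and choose $c$ uniformly among the first $t$ points. Put $c$ at distance $1$ from each of the last $n-t$ points, and let all other distances be $2$. This is a metric. Placing every center at $c$ gives $\mathrm{OPT}\le n+4t\le(1+\epsilon/8)n$.

Centers that avoid $c$ cost at least $2^z(n-k-1)\ge2^z(1-\epsilon/32)n$, which exceeds $(2^z-\epsilon)\,\mathrm{OPT}$. The algorithm's view of the first $t$ points is independent of $c$. If it stores at most $s$ points, it therefore retains $c$ with probability at most $s/t$. Hence $s\ge t/2$. ∎

## 5 Implications for Other Problems

**Hard capacities.** Suppose that a fixed set $\mathcal F$ of at least $k$ possible centers is supplied after the stream. We must open at most $k$ of them, subject to any constraint on their loads, such as an individual capacity for each center. Apply Theorem 2 with $\delta=0.01(e|\mathcal F|/k)^{-k}$ and minimize $\widehat W$ over the feasible choices. With probability at least $0.98$, this gives ratio $1+O(\epsilon)$. For $k$-median the memory is $O(\epsilon^{-2}k\log(e|\mathcal F|/k))$.

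**Outliers.** Suppose that $t$ points may be discarded. Apply Theorem 3 with $k+t$ clusters, the last $t$ of which must have size one. A singleton cluster costs nothing at its own center, so the optimum is unchanged. Dropping the last $t$ clusters of our solution cannot increase its cost. This gives ratio $2^z+\epsilon$ with $k$ centers, exactly $t$ outliers and $O_\epsilon(k+t)$ memory.

**Fair clustering.** Suppose that each point has one of $g$ colors, and that the constraint restricts the $k\times g$ matrix of color counts. Run both sieves unchanged, but store $w$ and $\lambda$ for each color in each group. Record a move as one move per color.

The transport problem splits by color, and its dual has one variable for each pair of a center and a color. The proof of Theorem 2 applies to these variables, with $gk$ in place of $k$ in Lemma 2. The argument for the candidates keeps the optimal partition, so it also applies. This gives ratio $2^z+\epsilon$ with $O_\epsilon(gk)$ memory.

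## 6 Conclusion

We showed that memory linear in $k$ suffices for the optimal one-pass ratios of metric $k$-median and $k$-means, under any constraint on the cluster sizes. A sieve with a running lower bound reduces the stream to $O(k)$ groups, and a sample of its moves recovers the transport costs that the reduction distorts. We have not optimized the constants or the powers of $\epsilon$. The final search is exhaustive, and the best ratio achievable with polynomial post-processing remains open.

## Appendix A: Proof of Lemma 1

A **ball** $\gamma=(u,r)$ is a stored group together with one value of its radius. It is **alive** while $u\in S$ and $r_u=r$. It is **fresh** if it was created by an opening rather than by a halving.

A ball that stops being alive has a **successor**. This is $(u,r/2)$ after a halving, and the fresh ball of $x$ after a move to an opened group $x$. Let $h(\gamma)$ be the distance from $\gamma$ to its successor, or $0$ if it has none. Two balls $(u,r)$ and $(u',r')$ are **apart** if $d(u,u')>(r+r')/4$.

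**Geometric facts.**

**(a)** *A successor $(u',r')$ of $(u,r)$ satisfies $d(u,u')\le r-r'$ and $r'\le r/2$.* This is clear for a halving. For a move, the first inequality is the rule of the algorithm, and $4r'\le d(u,u')+r\le2r-r'$ gives the second. In particular, a group at $(u,r)$ travels at most $r$ in the rest of the run.

**(b)** *If a fresh ball $(u',r')$ is not apart from an earlier ball $(u,r)$, then $r'\le r/3$ and $d(u,u')\le r/3$.* Follow the successors of $(u,r)$ to the ball that is alive when $u'$ arrives. By (a) and the definition of $s$,

$$4r'\le d(u,u')+r\le(r+r')/4+r.$$

Both claims follow.

**(c)** *Balls that are alive at the same time are apart.* By (b), an opened group absorbs every alive ball from which it is not apart. Halving preserves the property.

If $x$ is opened with $p<1$, call the ball $(y,r_y)$ chosen in Step 1 the **parent** of the fresh ball of $x$. In this case $4r_x=d(x,y)+r_y$.

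**(d)** *Fresh balls with the same parent are apart.* Let $(u,r)$ be the earlier one and $(u',r')$ the later one. The identity above gives $4(r-r')\le d(u,u')$. If they were not apart, (b) would give $8r/3\le r/3$.

**A score for each ball.** For $\gamma=(u,r)$, let $D(\gamma)$ be the largest distance from $u$ to a center of $O$ that lies within $9r$ of $u$. Put $D(\gamma)=\infty$ if there is no such center. Define

$$G(\gamma)=\min\{1,\ D(\gamma)/r\},\qquad \Sigma=\sum_\gamma G(\gamma)^z,$$

where the sum is over all balls of the run. If $G(\gamma)<1$, then some center is within $9r$ of $u$, and every such center is within $G(\gamma)r$ of $u$. We first bound $\mathbb E[\Sigma]$, and then bound both quantities of the lemma in terms of $\Sigma$.

**Step 1: the scores of fresh balls.** Call a fresh ball *regular* if $G(\gamma)\le16\,d(u,O)/r$. A group $x$ is opened with probability $ws^z/\tau$ and then gets radius $s/4$. Therefore

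$$\mathbb E\sum_{\text{fresh}}\big(d(u,O)/r\big)^z=4^z\Phi'/\tau .$$

So the regular balls contribute $O(\Phi'/\tau)$ to $\mathbb E[\Sigma]$. We show that the other fresh balls always contribute $O(k)$.

Order $O$ by farthest-first traversal. Let $\theta(o)$ be the distance from $o$ to the centers that precede it, with $\theta=\infty$ for the first center. The values $\theta$ are nonincreasing along the order. Distinct centers satisfy $d(o,o')\ge\min\{\theta(o),\theta(o')\}$. For every $t>0$, each center is within $t$ of a center with $\theta>t$.

Take a fresh ball $\gamma=(u,r)$ that is not regular, and put $\Delta=G(\gamma)r$. Then $d(u,O)<\Delta/16$ and $\Delta\le D(\gamma)\le9\Delta$. Apply the last property with $t=\Delta/8$, once to the nearest center and once to a center at distance $D(\gamma)$. We obtain centers $a,a'$ with $\theta(a),\theta(a')>\Delta/8$ and

$$d(u,a)<\Delta/4,\qquad d(u,a')\ge7\Delta/8,\qquad d(a,a')\le10\Delta .$$

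In particular $a\ne a'$. Call $a$ the *anchor* of $\gamma$. If $\theta(a)\le2000\Delta$, assign $\gamma$ to $a$. Otherwise $\theta(a')\le10\Delta$, and we assign $\gamma$ to $a'$. In both cases, a ball assigned to $o$ satisfies

$$\theta(o)/2000\le\Delta<8\,\theta(o).$$

In the second case, the anchor satisfies $\theta(a)>200\,\theta(o)$ and $d(a,o)<80\,\theta(o)$. Two distinct such anchors would be more than $200\,\theta(o)$ and less than $160\,\theta(o)$ from each other. So the balls assigned to $o$ have at most two anchors, counting $o$ itself.

Two balls with the same anchor are not apart, so by (b) their radii differ by a factor of at least $3$. A ball assigned to $o$ has $r\ge\theta(o)/2000$ and $G(\gamma)\le8\theta(o)/r$. The scores of the balls assigned to $o$ are thus bounded by two geometric series, with total $O(1)$. Since $G^z\le G$, the fresh balls that are not regular contribute $O(k)$.

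**Step 2: the scores of halved balls.** Fix a ball $(y,r)$ and condition on the run up to its creation. Its counter can grow only when an arriving group $x$ chooses $y$ and has $d(x,y)\le r/2$.

If such an $x$ is opened, then $d(x,y)+r_x\le7r/8$, and the ball is absorbed. If it is not opened, then $p<1$ and $s\ge r$, so the counter grows by at most $p$. Since $(1-p)e^p\le1$, the quantity $e^{\eta_y}$, set to zero upon absorption, is a supermartingale until the counter reaches $3$. So the ball is halved with probability at most $e^{-3}$.

Moreover, $G(y,r/2)\le2G(y,r)$. This is trivial if $G(y,r)\ge1/2$. Otherwise some center is within $r/2$ of $y$, and so $D(y,r/2)\le D(y,r)$.

Since $\sum_{j\ge0}(2^ze^{-3})^j\le2$, halvings at most double the expected total of Step 1. We conclude that

$$\mathbb E[\Sigma]=O(k+\Phi'/\tau). \tag{7}$$

**Step 3: the size of $S$.** By (c), alive balls with $G\le1/4$ have distinct nearest centers. Hence $|S|\le k+4^z\Sigma$ at all times. Together with (7), this proves the first claim of the lemma.

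**Step 4: single moves.** Let $\gamma=(y,\rho)$ be a ball, and let $\gamma_i=(u_i,r_i)$ be pairwise apart balls with $d(u_i,y)+\rho\le4r_i$. We claim that

$$\sum_i\big(d(u_i,y)/r_i\big)^z=O\Big(G(\gamma)^z+\sum_iG(\gamma_i)^z\Big). \tag{8}$$

If $G(\gamma_i)>1/4$, then $d(u_i,y)/r_i\le4\le16\,G(\gamma_i)$.

At most one index has $G(\gamma_i)\le1/4$. Indeed, suppose that $i$ and $j$ both do, with $r_i\ge r_j$. Some center $c$ is within $r_j/4$ of $u_j$. Then $d(u_i,c)\le4r_i+4r_j+r_j/4\le9r_i$, and hence $d(u_i,c)\le r_i/4$. This contradicts the assumption that the two balls are apart.

Consider this remaining index $i$. If $G(\gamma)=1$, then $d(u_i,y)/r_i\le4G(\gamma)$. Otherwise some center is within $G(\gamma)\rho$ of $y$. It is within $4r_i$ of $u_i$, and hence within $G(\gamma_i)r_i$ of $u_i$. Since $\rho\le4r_i$, we get $d(u_i,y)/r_i\le G(\gamma_i)+4G(\gamma)$. This proves (8).

Apply (8) to each fresh ball and the balls that it absorbs, which are apart by (c). Apply it also to each parent and its children, which are apart by (d). A ball appears at most twice in each of these two families of applications. Therefore

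$$\sum_{\gamma=(u,r)}\big(h(\gamma)/r\big)^z=O(\Sigma),\qquad \sum_{x\text{ opened},\ p<1}\big(d(x,y)/s\big)^z=O(\Sigma), \tag{9}$$

where $y$, $s$ and $p$ are the values computed when $x$ is inserted.

**Step 5: whole paths.** Let $\gamma_0=\gamma,\gamma_1,\dots$ be the chain of successors of $\gamma$, with radii $r_i$, and put $T(\gamma)=\sum_ih(\gamma_i)$. Call a ball $(u,r)$ *short* if $h\le r/4$. Let $j$ be the first index for which $\gamma_j$ is not short, or the last index if all are short. By (a),

$$\frac{T(\gamma)}{r_0}\le\frac4{r_0}\sum_{i\le j}h(\gamma_i)\le4\sum_{i\le j}2^{-i}\,\frac{h(\gamma_i)}{r_i}.$$

Jensen's inequality then gives

$$\big(T(\gamma)/r_0\big)^z\le4^z2^{z-1}\sum_{i\le j}2^{-i}\big(h(\gamma_i)/r_i\big)^z .$$

Every ball has at most one short predecessor. A halved ball has only one predecessor, and two short balls absorbed at the same time would contradict (c). So, for each $i$, a given ball occurs as $\gamma_i$ with $i\le j$ for at most one $\gamma$. Summing over $\gamma$ and using (9), we obtain

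$$\sum_{\gamma=(u,r)}\big(T(\gamma)/r\big)^z=O(\Sigma). \tag{10}$$

**Step 6: the total cost.** There are three kinds of input groups.

- An opened group with fresh ball $\gamma=(x,r)$ travels $T(\gamma)$, and its weight is at most $\tau/r^z$.
- A group moved on arrival to $\gamma=(y,r)$, with $d(x,y)>r/2$, travels at most $d(x,y)+r\le3\,d(x,y)$.
- A group moved on arrival to $\gamma=(y,r)$, with $d(x,y)\le r/2$, travels $d(x,y)+T(\gamma)$. The counter of $\gamma$ never exceeds $4$, so the groups of this kind at $\gamma$ have total weight at most $4\tau/r^z$.

By (10),

$$\Gamma'\le O(\tau\Sigma)+3^z\sum_{x:\ p<1}w\,d(x,y)^z .$$

Finally, $w\,d(x,y)^z=\tau p\,(d(x,y)/s)^z$, and $x$ is opened with conditional probability $p$. So the expectation of the last sum is $\tau$ times the expectation of the second sum in (9). Hence $\mathbb E[\Gamma']=O(\tau\,\mathbb E[\Sigma])$, and (7) completes the proof. ∎
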